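# Classical Answers Can Force a Peer-to-Peer Database System to Be Almost Centralised or Superpolynomially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer (p2p) database system, a coordination rule transfers only what its sources know for certain. Answers that need reasoning by cases across nodes are therefore lost. We ask whether a redesigned network can recover them without a central node. We first define an explicit acyclic system with $n$ facts, $d$ disjunctions and $O(nd^2)$ rules. We then show that for every $\varepsilon>0$ there is a $c>0$ such that, for large $n$ and even $d$ with $\log^2 n\le d\le n^c$, every p2p system returning its classical answers on all open-world data either has a node that can store and import more than $(1-\varepsilon)n$ facts in total, or has at least $2^{cd}$ ground instances of rule premises. Cycles, arbitrary first order theories and local inconsistency are allowed. The bound comes from a superpolynomial lower bound for circuits whose gates are arbitrary monotone functions of $(1-\varepsilon)n$ arguments.

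## 1 Introduction

What does it cost a p2p database system to give the answers of classical logic? In the semantics of Franconi, Kuper, Lopatenko and Serafini [6], a coordination rule fetches data and takes no part in deduction. This makes the system robust, and it deliberately gives up some classical consequences. The same paper argues that a p2p system should not rely on a central node that imports all the databases. A designer who needs the classical answers to one particular query may hope to obtain them by adding nodes and rules, while keeping the system decentralised.

As an example, take four databases. A laboratory ($DB_1$) knows that an infection is $\texttt{Viral}\vee\texttt{Bacterial}$. Two pharmacies ($DB_2$ and $DB_3$) may report a drug to be in stock. A hospital ($DB_4$) is the target of the rules

$\quad 1:\texttt{Viral}\wedge 2:\texttt{Antiviral}\Rightarrow 4:\texttt{Treatable}$

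$\quad 1:\texttt{Bacterial}\wedge 3:\texttt{Antibiotic}\Rightarrow 4:\texttt{Treatable}$

If both drugs are reported, `Treatable` follows classically. In the p2p semantics neither rule fires, since the laboratory knows neither disjunct.

There are two evident repairs. We can give the whole theory to one node and let it import all the data. Or we can work through the cases in advance, which here gives

$\quad 2:\texttt{Antiviral}\wedge 3:\texttt{Antibiotic}\Rightarrow 4:\texttt{Treatable}$

With $n$ facts and $d$ disjunctions, the first repair has a node importing $n$ facts, and the second goes through $2^d$ cases. One would expect a useful compromise, for instance a moderate number of powerful nodes, each importing half as much as the central one.

We shall show that in general there is none. Data are read under the open-world assumption, as is natural when a database is a first order theory. We give explicit systems whose classical answers need p2p systems of size $2^{\Theta(d)}$, whether a node may take in two facts or $0.99n$ of them, provided that $d$ lies between $\log^2n$ and a small power of $n$. Size $n$ is enough once a node may take in $n$ facts. What a node imports need not be raw data: it may be the answer to any query at any other node.

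The starting point of the proof is that a p2p system behaves as a monotone circuit. Analogous observations were made by Bessiere et al. for constraint propagation [2] and by Ikenmeyer et al. for hazard-free circuits [12]. With known monotone lower bounds, this idea handles *small* nodes, because a gate with $b$ arguments can be replaced by $O(2^b)$ binary gates. The strongest explicit bounds we know of have exponent about $\sqrt n$ [4,17], so this argument stops near $b=\sqrt n$.

Large gates have also been studied directly. Jukna [13] allows unbounded fan-in for gates with short minterms or short maxterms. Hrubeš and Pudlák [10] simulate $b$-ary monotone real gates with overhead $O(n^{b-2})$. For unrestricted gates of fan-in $2n/3$, Hrubeš and Rao [11] prove that $\Omega(\log^2n)$ gates can be necessary. We know of no earlier superpolynomial bound for an explicit function against arbitrary monotone gates of linear fan-in. On the database side, see [8] for query answering under the classical semantics and [3] for its comparison with the epistemic one.

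Our argument is a form of Razborov's method of approximations [16], which is known to tolerate cycles [14,5]. Pseudorandom test inputs are used in [9,17], and the deletion of small sets of test inputs is in the spirit of [7]. The main new step is Lemma 5, which treats all the arguments of a large gate together.

Section 2 recalls the framework and translates p2p systems into monotone networks. Section 3 defines the hard system, proves the lower bound and extends it to super-peers. Section 4 lists what remains open.

## 2 The Basic Framework

We follow [6]. There are a finite set $C$ of constants and a nonempty domain $\Delta\supseteq C$, in which constants denote themselves. Logarithms are to base 2, and we identify subsets of $[n]=\{1,\dots,n\}$ with elements of $\{0,1\}^n$.

**Definition 1 (p2p system)** *A p2p system has finitely many nodes. Node $i$ has a theory in a function-free first order language $L_i$, and these languages share only the constants. There are finitely many coordination rules*
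$$j_1:b_1(\mathbf x_1,\mathbf y_1)\wedge\dots\wedge j_k:b_k(\mathbf x_k,\mathbf y_k)\Rightarrow i:h(\mathbf x),$$
*where $j_1,\dots,j_k,i$ are distinct, $b_l$ is a formula of $L_{j_l}$, $h$ is a formula of $L_i$, and $\mathbf x=\mathbf x_1\cup\dots\cup\mathbf x_k$. We call $\exists\mathbf y_l.b_l$ the $l$-th* premise.

We want to vary the data while the system stays fixed.

**Definition 2 (Data)** *In a system* with $n$ facts, *each element of $[n]$ is* stored *at one or more nodes, as a ground atom of the local language. An* instance *$D\subseteq[n]$ adds the atoms of its elements to the local theories. Nothing is asserted about the other facts.*

### 2.1 Two Semantics

**Definition 3 (Extended local semantics)** *A* model *assigns to each node $i$ a possibly empty set $M_i$ of interpretations over $\Delta$ satisfying its theory and its data. For every rule and every assignment to $\mathbf x$, if each premise holds throughout its $M_{j_l}$, then $h$ must hold throughout $M_i$. A* query *is a sentence $Q$ of some $L_i$. Its* p2p answer *is 1 if $Q$ holds throughout $M_i$ in every model, and 0 otherwise.*

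**Definition 4 (Classical semantics)** *The* classical answer *is 1 if $Q$ follows, over $\Delta$, from the local theories, the data, and the rules read as universally quantified material implications. Otherwise it is 0.*

A system with a query *computes* $f:\{0,1\}^n\to\{0,1\}$ if its p2p answer on every instance $D$ is $f(D)$.

### 2.2 Size and Load

A single rule with variables can carry a whole table, so we count the individual facts that can migrate. Two assignments are *similar* if they differ by a permutation of $\Delta$ fixing every constant.

**Definition 5 (Channel, size, load)** *A* channel *consists of a rule, one of its premises, and a similarity class of assignments to $\mathbf x$. It leaves the node of the premise and enters the node of the head. The* size *of a system is its number of channels. The* load *of a node is the number of facts stored there plus the number of channels entering it. The load of a system is the largest load of a node.*

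Thus a rule without variables has one channel for each premise. When the number of constants, the arity and the number of premises per rule are bounded, size is proportional to the number of rules. Local theories and local computation are not counted at all.

### 2.3 Monotone Networks

**Definition 6 (Monotone network)** *A* monotone network *of fan-in $b$ is a finite set of* wires, *consisting of $n$ inputs and some gates, with one wire chosen as output. Each gate $e$ has a set $\mathrm{In}(e)$ of at most $b$ wires and an arbitrary monotone Boolean function $F_e$ of them. Cycles are allowed. The value $e(D)$ is given by the least solution of the gate equations when the inputs are set to $D$.*

The next lemma is a finite form of the fixpoint construction of [6].

**Lemma 1** *If a p2p system of size $S$ and load $b$ computes $f$, then so does a monotone network with $S+n+1$ wires and fan-in $b$.*

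*Proof.* For a set $X$ of channels, let $M_i(X,D)$ consist of the interpretations satisfying the theory and data of $i$, and satisfying the head of each rule with target $i$ under every assignment all of whose channels lie in $X$. This set depends only on the facts stored at $i$ and the channels entering $i$. It shrinks as $X$ and $D$ grow, and it is invariant under permutations of $\Delta$ fixing the constants.

Make each channel a gate, which is 1 when its premise holds throughout $M_j(X,D)$, where $j$ is the node it leaves. By invariance, the choice of assignment within the class is immaterial. Add an output gate testing $Q$ in the same way. All these gates are monotone and have at most $b$ arguments.

Let $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X^*$ be the iteration to the least solution. The sets $M_i(X^*,D)$ form a model. Any model satisfies $M_i\subseteq M_i(X_t,D)$ for all $i$ and $t$, by induction on $t$: the premise of a channel in $X_{t+1}$ holds throughout $M_j(X_t,D)$, hence throughout $M_j$, so the heads imposed by $X_{t+1}$ hold throughout $M_i$. The p2p answer is therefore the value of the output gate. □

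## 3 Recovering Classical Answers

In this section we define a small system, and then bound from below the size of every p2p system that computes its classical answers with load at most $(1-\varepsilon)n$.

### 3.1 A Small System with Many Cases

We use the powering generator of Alon, Goldreich, Håstad and Peralta [1]. Let $d\ge2$ be even, and identify the field $\mathbb F$ of order $2^{d/2}$ with $\mathbb F_2^{d/2}$ through a polynomial basis. A *seed* is a pair $a=(\gamma,z)\in\mathbb F^2$. It determines the set
$$y_a=\{i\in[n]:\langle\gamma^i,z\rangle=1\},$$
where the inner product is modulo 2. The seed is *balanced* if $|y_a|\le(1+1/d)\,n/2$.

**Definition 7 (The function $f_{n,d}$)** *We put $f_{n,d}(D)=1$ if and only if there is no balanced seed $a$ with $D\subseteq y_a$.*

**Proposition 2** *There is an acyclic system of load 2 and size $O(nd^2)$ whose classical answer is $f_{n,d}$. Its premises, heads and query are ground atoms. Its local theories are empty, except for $d$ nodes that each hold one disjunction of two atoms.*

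*Under the p2p semantics, $f_{n,d}$ is computed by a system of load $n$ and size $n$, and by a system of load 2 and size $O(n2^d)$.*

*Proof.* Consider the condition
$$g(a,D)=[a\text{ is not balanced}]\vee\bigvee_{i\le n}\big([i\in D]\wedge[i\notin y_a]\big).$$
Computing the powers of $\gamma$ in turn gives a Boolean circuit of size $O(nd^2)$ for $g$. After moving negations to the inputs, it has binary AND and OR gates over the $n$ facts and the $2d$ literals of $a$.

For each seed bit, take a node with the theory $\texttt{Zero}\vee\texttt{One}$. For each fact, literal and gate, take a node with an atom `On`. The node of a fact stores this atom, and the node of a literal imports it from `Zero` or `One`. An AND gate becomes one rule with two premises, and an OR gate becomes two rules. The query is `On` at the output node.

Each seed gives a classical model in which the atoms take their circuit values. In every classical model, the atoms take at least the values given by some seed. So the classical answer is 1 exactly when $g(a,D)=1$ for all $a$, that is, when $f_{n,d}(D)=1$.

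For the first p2p system, let one node import the $n$ facts and hold a copy of all the above disjunctions and implications. For the second, apply the same translation of gates to the formula $\bigwedge_{a\text{ balanced}}\bigvee_{i\notin y_a}[i\in D]$. □

### 3.2 Properties of the Seeds

Three lemmas are needed for the main theorem. Fix $0<\varepsilon<1$ and put
$$\sigma=\frac{\varepsilon}{24},\qquad \tau=\frac{\sigma\varepsilon}{100},\qquad c=\frac{\sigma\tau}{40}.$$
From now on $\log^2n\le d\le n^c$, and $n$ is sufficiently large in terms of $\varepsilon$. In particular $n=2^{o(d)}$. We also put
$$m=d+3,\quad w=\Big\lfloor\frac{\sigma d}{4\log n}\Big\rfloor,\quad \eta=n^{-\tau},\quad \rho=n^{-\tau/2},\quad B=n^{3\tau/\varepsilon},\quad\delta=n2^{-d/2}.$$
Seeds are drawn uniformly. A set of seeds is *large* if its probability is at least $2^{-\sigma d}$.

For $T\subseteq[n]$, let $\chi_T(y)=(-1)^{|T\cap y|}$. For a real function $G=\sum_T\hat G(T)\chi_T$, let $\|G\|=\sum_T|\hat G(T)|$. This norm is submultiplicative, and the indicator of a subcube has norm 1.

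If $T\ne\emptyset$, then $\mathbb E_a\chi_T(y_a)$ is the probability that $\gamma$ is a root of the polynomial $\sum_{i\in T}X^i$, which is at most $\delta$. Hence, for $y$ uniform in $\{0,1\}^n$,
$$|\mathbb E_aG(y_a)-\mathbb E_yG(y)|\le\delta\|G\|.\tag{1}$$

A family of functions $\xi_1,\dots,\xi_n:\{0,1\}^n\to[-1,1]$ is *tame* if each $\xi_i$ satisfies $\mathbb E_y\xi_i=0$ and $\|\xi_i\|\le B$, and each index has at most $n^{2/3}$ neighbours. Here $i$ and $j$ are *neighbours* if $i=j$ or if $\xi_i$ and $\xi_j$ depend on a common coordinate. Shorter families are padded with zero functions.

**Lemma 3** *For a tame family and independent seeds $a,a'$,*
$$\Pr\Big[\Big|\sum_i\xi_i(y_a)\Big|>\eta n\Big]\le2^{-d/3},\qquad \Pr\Big[\Big|\sum_i\xi_i(y_a)\xi_i(y_{a'})\Big|>\eta n\Big]\le2^{-(1-\sigma)d}.$$

*Proof.* Take an even $q$ with $8d/\log n\le q\le9d/\log n$, and draw $i_1,\dots,i_q$ independently and uniformly from $[n]$. Join two positions when their indices are neighbours.

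If no position is isolated, this graph has a spanning rooted forest with at least $q/2$ edges. There are at most $q^q$ such forests, and each is present with probability at most $(n^{-1/3})^{q/2}$. So the probability that no position is isolated is at most $q^qn^{-q/6}\le n^{-q/8}\le2^{-d}$.

Let $J=\mathbb E_a\prod_j\xi_{i_j}(y_a)$, so that $|J|\le1$. If some position is isolated, the product has mean zero on uniform $y$, and (1) gives $|J|\le\delta B^q$.

The $q$-th moments of the two sums, each divided by $n$, are $\mathbb E J$ and $\mathbb E J^2$. By Markov's inequality, the two probabilities are at most
$$(\delta B^q+2^{-d})\eta^{-q}\qquad\text{and}\qquad(\delta^2B^{2q}+2^{-d})\eta^{-q}.$$
Both claims follow from $B^{2q}\eta^{-q}\le n^{7\tau q/\varepsilon}\le2^{0.63\sigma d}$. □

The second bound is close to $2^{-d}$, the probability that $a=a'$. This is what will let the load come close to $n$.

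For a set $X$ of seeds, write $X[T]=\{a\in X:T\subseteq y_a\}$. A nonempty $T$ is *critical* for $X$ if $X[T]$ is empty while $X[T']$ is large for every $T'\subsetneq T$.

**Lemma 4** *For $1\le t\le w$, every set of seeds has at most $n^{t/4}$ critical sets of size $t$.*

*Proof.* Put $\lambda=n^{-1/20}$. Call a nonempty $V\subseteq[n]$ *biased* for a large set $Y$ if $|\mathbb E_{a\in Y}\chi_V(y_a)|>\lambda^{|V|}$. We first bound the number $K$ of biased sets of a given size $u\le w$, as in the usual proof of the level-$k$ inequalities.

We use the hypercontractive inequality [15, Theorem 9.21]: if $G$ has degree at most $u$ and $q\ge2$, then $\mathbb E_y|G|^q\le\big((q-1)^u\,\mathbb E_yG^2\big)^{q/2}$.

Suppose $K>0$. Let $G$ be the sum of the $K$ characters, with signs chosen so that $\mathbb E_{a\in Y}G(y_a)\ge K\lambda^u$. Since $2u\le d/\log n$, there is an even $q$ with $4d/\log n\le qu\le5d/\log n$. By Jensen's inequality and (1),
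$$2^{-\sigma d}(K\lambda^u)^q\le\mathbb E_aG(y_a)^q\le(q^uK)^{q/2}+\delta K^q.$$
As $\lambda^{uq}\ge2^{-d/4}$, the last term is at most half of the left-hand side. Therefore
$$K\le q^u\lambda^{-2u}2^{2(\sigma d+1)/q}\le(q\,n^{1/10}n^{\sigma})^u\le n^{u/5}.$$

Now let $T$ be critical for $X$, of size $t$, and let $T'\subsetneq T$. The function
$$\prod_{i\in T\setminus T'}(1-\chi_{\{i\}})=\sum_{V\subseteq T\setminus T'}(-1)^{|V|}\chi_V$$
vanishes at $y_a$ for every $a$ in the large set $X[T']$. Its constant term is 1, and $\sum_{u\ge1}(w\lambda)^u<1$. So some $V\subseteq T\setminus T'$ is biased for $X[T']$.

Starting from $T'=\emptyset$, we thus partition $T$ into sets $V_1,V_2,\dots$, where $V_j$ is biased for the large set $X[V_1\cup\dots\cup V_{j-1}]$. There are at most $2^t$ choices of their sizes, and then at most $n^{t/5}$ choices of the sets. Finally, $2^tn^{t/5}\le n^{t/4}$. □

Given sets $R_1,\dots,R_s\subseteq[n]$, we say that a seed $a$ *covers* a tuple $p$ over $[n]$ if $y_a$ meets every $R_j$ that contains an entry of $p$. For a set $T$ of positions, $p_T$ denotes the corresponding subtuple.

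**Lemma 5** *Let $X$ be large, let $s\le(1-\varepsilon)n$, and let $R_1,\dots,R_s$ have at most $d$ elements each. Then some tuples, of lengths between 1 and $w$, can be declared* heavy *in such a way that:*

1. *at most a fraction $\rho^t$ of $[n]^t$ is heavy;*
2. *for each $k\le m$, at most a fraction $\rho^w$ of the tuples in $[n]^k$ have no heavy subtuple and are covered by no seed in $X$.*

*Proof.* We give the seeds weights that vanish unless they cover the tuple, and show that the average weight is almost never zero.

*Step 1: local tests.* Let $H$ be the set of elements lying in more than $\sqrt n$ of the $R_j$, so that $|H|\le d\sqrt n$. Put $R'_j=R_j\setminus H$ and $\ell=\tau\log n$. Call $R'_j$ *short* if $|R'_j|\le\ell$, and *long* otherwise. Call $i$ *crowded* if it lies in more than $2\ell/\varepsilon$ short sets. At most $\varepsilon n/2$ elements are crowded.

For crowded $i$, let $\phi_i(y)$ be the indicator of $i\in y$. For any other $i$, let it be the indicator that $y$ meets every short set containing $i$. In both cases, $\phi_i(y)=1$ implies that $y$ meets every short set containing $i$. Also, $i\in y$ implies $\phi_i(y)=1$, so $g_i=\mathbb E_y\phi_i\ge1/2$.

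If $i$ is not crowded, then
$$\frac1{g_i}\le1+2(1-g_i)\le1+2\sum_{j:\,i\in R'_j}2^{-|R'_j|}.$$
Since $2r2^{-r}\le1$ for every integer $r\ge0$, summing over all $i$ gives
$$\sum_i\frac1{g_i}\le n+s+\frac{\varepsilon n}2\le\Big(2-\frac\varepsilon2\Big)n.\tag2$$

Put $\xi_i=\phi_i/g_i-1$. It has mean zero, values in $[-1,1]$, and norm at most $2\cdot2^{2\ell/\varepsilon}+1\le B$. It depends on at most $1+2\ell^2/\varepsilon$ coordinates, and each coordinate affects at most $1+\ell\sqrt n$ of these functions. Thus the families $(\xi_i)$ and $(\xi_i/(2g_i))$ are tame.

The functions $[y\cap R'_j=\emptyset]-2^{-|R'_j|}$, for long $R'_j$, also form a tame family, since each has at most $d\sqrt n$ neighbours. For these sets $2^{-|R'_j|}\le\eta$.

Let $X'$ consist of the seeds $a\in X$ such that
$$\Big|\sum_i\xi_i(y_a)\Big|\le\eta n,\qquad\Big|\sum_i\xi_i(y_a)/g_i\Big|\le2\eta n,$$
and $y_a$ misses at most $2\eta n$ long sets. By Lemma 3, $X'$ has probability at least $2^{-\sigma d}-3\cdot2^{-d/3}\ge2^{-\sigma d-1}$.

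*Step 2: weights.* For $a\in X'$, let $v_a(i)=0$ if $i$ lies in a long set missed by $y_a$, and let $v_a(i)=1+\xi_i(y_a)$ otherwise. The first case concerns at most $2d\eta n$ elements, and $0\le v_a\le2$. Writing $\mathbb E_i$ for the average over $[n]$, we get $|\mathbb E_iv_a-1|\le5d\eta$. Define
$$\psi_a=\frac{v_a}{\mathbb E_iv_a}-1,\qquad\Gamma(a,a')=\mathbb E_i\,\psi_a(i)\psi_{a'}(i).$$
Then $\mathbb E_i\psi_a=0$. By (2) and the definition of $X'$,
$$\mathbb E_iv_a^2\le\mathbb E_i\frac{1+\xi_i(y_a)}{g_i}\le2-\frac\varepsilon2+2\eta.$$
So $\mathbb E_i\psi_a^2\le1-\varepsilon/3$, and the Cauchy–Schwarz inequality gives $|\Gamma|\le1-\varepsilon/3$ for all pairs in $X'$.

If moreover $|\sum_i\xi_i(y_a)\xi_i(y_{a'})|\le\eta n$, then $|\mathbb E_iv_av_{a'}-1|\le3\eta+16d\eta$, and hence $|\Gamma(a,a')|\le40d\eta$. By Lemma 3, the fraction of pairs in $X'\times X'$ for which this fails is at most $\theta=4\cdot2^{-(1-3\sigma)d}$.

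For $p\in[n]^t$, put $A(p)=\mathbb E_{a\in X'}\prod_j\psi_a(p_j)$. For uniform $p$ we obtain
$$\mathbb E_pA(p)^2=\mathbb E_{a,a'\in X'}\Gamma(a,a')^t\le(40d\eta)^t+\theta(1-\varepsilon/3)^t.\tag3$$

*Step 3: heavy tuples.* Declare a tuple $p$ of length $1\le t\le w$ heavy if $|A(p)|>(4m)^{-t}$, or if $t=1$ and its entry is in $H$.

For $t\le w$ we have $\theta\le n^{-w}\le\eta^t$. By (3) and Markov's inequality, tuples of the first kind form a fraction at most $(16m^2\cdot41d\eta)^t\le(\rho/2)^t$. Those of the second kind form a fraction at most $d/\sqrt n\le\rho/2$. This proves the first claim.

*Step 4: covering.* For $p\in[n]^k$, expand
$$\mathbb E_{a\in X'}\prod_{j\le k}\big(1+\psi_a(p_j)\big)=1+\sum_{1\le|T|\le w}A(p_T)+\sum_{|T|>w}A(p_T).\tag4$$
If $p$ has no heavy subtuple, the first sum has absolute value at most $\sum_{t\ge1}m^t(4m)^{-t}=1/3$.

The functions $p\mapsto A(p_T)$ are pairwise orthogonal, because each $\psi_a$ has mean zero. By (3), the mean square of the second sum is at most
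$$\sum_{t>w}(40md\eta)^t+\theta(2-\varepsilon/3)^m\le2\rho^{w+1}+32\cdot2^{-\sigma d}=o(\rho^w).$$
Here we used $1-\varepsilon/6\le2^{-4\sigma}$ and $2^{-\sigma d}\le n^{-4w}$. So the second sum has absolute value less than $2/3$ for all but a fraction $\rho^w$ of the tuples.

If $p$ is one of the remaining tuples and has no heavy subtuple, then (4) is positive. Some $a\in X'$ therefore has $v_a(p_j)>0$ for every $j$, which means that $y_a$ meets every short or long set containing an entry of $p$. No entry of $p$ lies in $H$, so $a$ covers $p$. □

### 3.3 The Lower Bound

We prove the bound for networks first. Its form for p2p systems is then immediate.

**Theorem 6** *For every $0<\varepsilon<1$ there is a $c>0$ such that, for all sufficiently large $n$ and all even $d$ with $\log^2n\le d\le n^c$, every monotone network of fan-in at most $(1-\varepsilon)n$ computing $f_{n,d}$ has more than $2^{cd+1}$ wires.*

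*Proof.* Use the parameters of Section 3.2, and suppose that there are at most $2^{cd+1}$ wires.

*Certificates.* Start with the set $\Omega$ of balanced seeds. For a wire $e$ and a set $U\subseteq[n]$, let
$$Z(e,U)=\{a\in\Omega:e(y_a)=0,\ U\subseteq y_a\}.$$
As long as some $Z(e,U)$ with $|U|\le2w$ is nonempty but not large, delete its seeds from $\Omega$. Each pair $(e,U)$ is used at most once, so the deleted seeds have probability at most
$$2^{cd+1}(n+1)^{2w}2^{-\sigma d}\le2^{-\sigma d/3}.$$
We keep the final $\Omega$. For $|U|\le2w$, every $Z(e,U)$ is now empty or large.

We say that $U$ *certifies* $e$ if $Z(e,U)=\emptyset$. Supersets of a certifying set also certify, and $\{i\}$ certifies the $i$-th input.

No set $U$ with $|U|\le w$ certifies the output. Indeed, the unbalanced seeds have probability at most $2^{-d/3}$, by Lemma 3 for the family $(\chi_{\{i\}})$ and because $\eta\le1/d$. By (1), the event $U\subseteq y_a$ has probability at least $2^{-w}-\delta$. As $w=o(d)$, it holds for some $a\in\Omega$. For this seed $f_{n,d}(y_a)=0$.

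Draw $p$ uniformly from $[n]^m$, and let $P$ be its set of entries. Let $W(p)$ be the set of wires certified by a subset of $P$ of size at most $w$. A gate $e$ *fails* if $e\notin W(p)$, although $F_e$ is 1 when exactly its arguments in $W(p)$ are 1. We claim that, for each gate $e$,
$$\Pr[e\text{ fails}]\le3\cdot2^{-2cd}.\tag5$$

*Special and exceptional tuples.* Fix $e$. Let $U$ have at most $w$ elements and not certify $e$, so that $Z(e,U)$ is large. For each $e'\in\mathrm{In}(e)$ not certified by $U$, put
$$R_{e'}=\{i:U\cup\{i\}\text{ certifies }e'\}.$$
For every seed $a$ in the large set $Z(e',U)$, the set $y_a$ is disjoint from $R_{e'}$. By (1), the probability that $y_a$ avoids $d$ given elements is at most $2^{-d}+\delta<2^{-\sigma d}$. Hence $|R_{e'}|<d$.

Apply Lemma 5 to $Z(e,U)$ and these sets. Call a tuple *$U$-exceptional* if it has no heavy subtuple and is covered by no seed in $Z(e,U)$. Call it *$U$-special* if one of the following holds:

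- it is heavy;
- it has length between 2 and $w$, and its entries are distinct and form a critical set for $Z(e',U)$, for some $e'\in\mathrm{In}(e)$.

By Lemma 4, the fraction of $t$-tuples of the second kind is at most
$$n\cdot n^{t/4}\,t!\,n^{-t}\le(wn^{-1/4})^t\le\rho^t,$$
where we used $t\ge2$. Thus at most a fraction $(2\rho)^t$ of the $t$-tuples is $U$-special. If $U$ certifies $e$ or $|U|>w$, we call no tuple $U$-special or $U$-exceptional.

*Analysis of a failure.* Suppose that $e$ fails on $p$. We build a set $I$ of positions, initially empty, and write $U$ for the set of entries of $p_I$. As long as $|I|\le w$ and some set $T$ of positions disjoint from $I$ has $p_T$ $U$-special, add $T$ to $I$.

Suppose that the process stops with $|I|\le w$. Then $U$ does not certify $e$, since $e\notin W(p)$. Let $p'$ be the tuple on the remaining positions. We show that $p'$ is $U$-exceptional.

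It has no $U$-special subtuple, and so no heavy one. Suppose that a seed $a\in Z(e,U)$ covers it, and take any $e'\in\mathrm{In}(e)\cap W(p)$. There are two cases.

- If $U$ certifies $e'$, then $e'(y_a)=1$, because $a\in\Omega$ and $U\subseteq y_a$.
- Otherwise, take a smallest set $V$ of entries of $p'$ such that $U\cup V$ certifies $e'$. Since $e'\in W(p)$, it exists and $1\le|V|\le w$. For $V'\subsetneq V$, the set $Z(e',U\cup V')$ is nonempty and hence large. So $V$ is critical for $Z(e',U)$. As $p'$ has no $U$-special subtuple, $|V|=1$, and thus $R_{e'}$ contains an entry of $p'$. Since $a$ covers $p'$, there is an $i\in y_a\cap R_{e'}$. Then $U\cup\{i\}\subseteq y_a$ certifies $e'$, and again $e'(y_a)=1$.

By monotonicity of $F_e$ we get $e(y_a)=1$, contrary to $a\in Z(e,U)$. So $p'$ is $U$-exceptional.

*Probability of a failure.* There are at most $(2m)^t$ sequences of disjoint nonempty sets of positions with total size $t$. Fix one, and reveal the entries of $p$ one set at a time. The probability that each subtuple is special for the entries revealed before it is at most $(2\rho)^t$. Given these entries, the remaining tuple is uniform, so it is exceptional with probability at most $\rho^w$.

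On a failure, the process either passes total size $w$ or leaves an exceptional tuple. Since $4m\rho\le n^{-\tau/4}\le1/2$,
$$\Pr[e\text{ fails}]\le\sum_{t>w}(4m\rho)^t+\rho^w\sum_{t\ge0}(4m\rho)^t\le3n^{-\tau w/4}.$$
Now $w\ge\sigma d/(5\log n)$ gives (5).

*The contradiction.* By (5), with probability $1-o(1)$ no gate fails. In that event $W(p)$ contains the inputs in $P$ and is closed under the gates. It therefore contains every wire whose value on $P$ is 1 in the least solution. It does not contain the output, so $f_{n,d}(P)=0$.

However, a union bound over the balanced seeds gives
$$\Pr[f_{n,d}(P)=0]\le2^d\Big(\frac{1+1/d}2\Big)^{d+3}=\frac{(1+1/d)^{d+3}}8<\frac12,$$
which is a contradiction. □

**Theorem 7 (Cost of classical answers)** *Let $\varepsilon$, $c$, $n$ and $d$ be as in Theorem 6. Suppose that the p2p answers of a system agree, on every instance, with the classical answers of the system of Proposition 2. Then it has a node of load greater than $(1-\varepsilon)n$, or it has size at least $2^{cd}$.*

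*Proof.* Otherwise Lemma 1 gives a network for $f_{n,d}$ of fan-in at most $(1-\varepsilon)n$ with at most $2^{cd}+n+1\le2^{cd+1}$ wires. □

By Proposition 2, the exponent is optimal up to a constant factor, and the theorem is false for $\varepsilon=0$. Taking $d$ close to $n^c$ gives size $2^{n^{\Omega(1)}}$. Taking $d=2\lceil\log^2n\rceil$ gives one family that serves for every $\varepsilon$: its classical size is $O(n\log^4n)$, and p2p systems of polynomial size with the same answers must have load at least $(1-o(1))n$.

### 3.4 Super-Peers

It is suggested in [6] that nodes be grouped into autonomous subnetworks, each represented by a super-peer. The bound applies to such designs even if the rules inside a group are not counted. Define the load of a group as the number of facts stored in it plus the number of channels entering it from outside.

**Corollary 8** *Under the assumptions of Theorem 7, partition the nodes into groups of load at most $(1-\varepsilon)n$. Then at least $2^{cd}$ channels join different groups.*

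*Proof.* In the network of Lemma 1, fix the values of the wires entering a group, and take the least solution for its internal channels. Each channel leaving the group becomes a monotone function of the entering wires, as does the query if it is posed there. Eliminating unknowns in this way preserves the least solution of a monotone system. Theorem 6 applies to the resulting network. □

## 4 Conclusions

We have asked whether the answers given up by the p2p semantics can be recovered within that semantics by a decentralised network of reasonable size. In the worst case, on open-world data, they cannot. For the systems of Proposition 2, in the stated range of $d$, raising the load from 2 to $(1-\varepsilon)n$ changes the logarithm of the required size by at most a constant factor. The result is unconditional, and it does not depend on the topology or on the computing power of the nodes.

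Three questions remain open. The first is the exact threshold. Splitting into cases on $t$ of the facts computes any monotone function with load $\max(n-t,2)$ and size $O(n2^t)$, so load $n-O(\log n)$ always allows polynomial size. We do not know what happens between this and $(1-\varepsilon)n$. The second is whether the same bound holds for a function in PTIME; the definition of $f_{n,d}$ only places it in coNP. The third concerns closed-world data, where a node also knows which of its facts are absent. Our proof does not cover this case, which leads to the unrestricted gates of [11].

## References

1. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3, 1992.
2. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009.
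3. D. Calvanese, G. De Giacomo, M. Lenzerini, R. Rosati. Logical foundations of peer-to-peer data integration. *PODS*, 2004.
4. B. P. Cavalar, M. Kumar, B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84, 2022.
5. B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117, 2025.
6. E. Franconi, G. Kuper, A. Lopatenko, L. Serafini. A robust logical and computational characterisation of peer-to-peer database systems. arXiv:cs/0308013, 2003.
7. A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.
8. A. Halevy, Z. Ives, D. Suciu, I. Tatarinov. Schema mediation in peer data management systems. *ICDE*, 2003.
9. D. Harnik, R. Raz. Higher lower bounds on monotone size. *STOC*, 2000.
10. P. Hrubeš, P. Pudlák. A note on monotone real circuits. *Information Processing Letters* 131, 2018.
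11. P. Hrubeš, A. Rao. Circuits with medium fan-in. *CCC*, 2015.
12. C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM* 66, 2019.
13. S. Jukna. Combinatorics of monotone computations. *Combinatorica* 19, 1999.
14. K. Nakayama, A. Maruoka. Loop circuits and their relation to Razborov's approximation model. *Information and Computation* 119, 1995.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
16. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 1985.
17. K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.
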